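# How Many Samples Make the Fourth-Order Contrast Exact? Unitary Mixtures of Constant Modulus Sources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many samples the fourth-order cumulant contrast needs to separate a noiseless unitary mixture of $N$ constant modulus sources with no error at all. For $N\ge3$ and phases having a joint density, the answer is $N+1$. Almost surely, all global maxima separate with $N+1$ samples, and some global maximum fails to separate with $N$.

For i.i.d. $M$-PSK sources with $M\ge3$ fixed, the following hold with probability tending to one as $N\to\infty$. Below $(1-\varepsilon)N$ samples, there are non-separating global maxima. Above $(1+\varepsilon)N$, the gradient algorithm with SVD normalization converges locally to exact separation for every step size. If $M$ is large enough in terms of $\varepsilon$, all global maxima then separate. Finally, with $\gamma N$ samples, $\gamma>1$, the eigenvalues of the linearized large-step iteration asymptotically follow the Kesten–McKay law of degree $2\gamma$.

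## 1 INTRODUCTION

Contrasts [2] are built from exact cumulants, but they are maximized on a finite block of data. In [1], a family of contrasts based on complex cumulants of order $(p,q)$ is maximized by a gradient step followed by an SVD normalization. The noiseless simulations reported there show two different behaviours. With 100 samples, the error stops at $-23$ dB for 16-QAM sources, while it falls to $-160$ dB for 4-QAM and V27 sources. The latter have constant modulus, and we shall see that the separating matrices then maximize the *sample* criterion exactly. How short can the block be before other maxima appear, or before the algorithm loses the true one?

The closest earlier work concerns an arbitrary invertible mixture. The analytical constant modulus algorithm [3] is exact with about $N^2$ samples. Almost sure identifiability at that length is proved in [4], together with error bounds for PSK alphabets. Further identifiability conditions are given in [5], and general tools for generic uniqueness in [6]. In that setting each output is determined on its own, and a parameter count [3] puts the limit at about $2N$ samples. For general sources, [7] studies approximate recovery and shows that maximizing the sample kurtosis requires of the order of $N^2$ samples.

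The unitary constraint in [1] couples the outputs. We show that it lowers the threshold to about $N$ samples, half of the limit for outputs treated one at a time. This is proved globally for continuous phases (Theorem 1), locally for every PSK alphabet with $M\ge3$ (Theorem 3), and globally for large PSK alphabets whose size does not grow with $N$ (Theorem 4). The PSK results rest on a limit law for the convergence rates of the algorithm (Theorem 2). The same law is known for a random coordinate projection and an independent incoherent projection, see [8] and its references. Here both projections are functions of the same data.

## 2 PROBLEM FORMULATION

The observations are $x(t)=Ga(t)$, $t=1,\dots,T$, with $G$ unitary and no noise. We assume that $G$ is exactly unitary, as in the simulations of [1]. Whitening estimated from the same block is not covered. The *block* $A=(a_{it})$ is the $(N,T)$ matrix of source samples. It is *unimodular*, that is, $|a_{it}|=1$.

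For a unitary separator $H$, put $S=HG$ and $Y=SA$. We call $S$ *separating* if $S=DP$, with $D$ unitary diagonal and $P$ a permutation. The sample $(2,2)$ criterion of [1], for sources of negative kurtosis, is

$$
\hat J(S)=\sum_i\Big(2-\frac1T\sum_t|y_{it}|^4\Big)=N-\frac1T\sum_{i,t}\big(|y_{it}|^2-1\big)^2, \tag{1}
$$

because $\sum|y_{it}|^2=NT$. Thus $S$ is a global maximum if and only if $SA$ is unimodular. We call $A$ **exact** if all global maxima are separating.

Let $\circ$ denote the entrywise product and $\mathcal N$ the unitary polar factor. The algorithm of [1], with step $\mu>0$, is

$$
\Psi(S)=\mathcal N\Big(S+\frac\mu T\big[(2-|Y|^2)\circ Y\big]A^H\Big). \tag{2}
$$

Matrix spaces are regarded as real spaces, with $\langle Z,Z'\rangle=\operatorname{Re}\operatorname{Tr}Z^HZ'$ and the associated norm $\|\cdot\|$. Let $\mathfrak u$ be the space of skew-Hermitian $(N,N)$ matrices, and $\mathfrak u_0$ its subspace with zero diagonal. Small rotations and small phase changes move $A$ along

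$$
\mathcal O_A=\{XA:X\in\mathfrak u\},\qquad \mathcal T_A=\{\mathrm iA\circ\Theta:\Theta\text{ real}\},
$$

respectively. The orthogonal reflection fixing $\mathcal T_A$ is $\mathcal RZ=-A\circ A\circ\bar Z$. Put $L_aX=\operatorname{Re}(\bar a\circ Xa)$ and

$$
V(A)=\{X\in\mathfrak u_0:XA\in\mathcal T_A\}=\{X\in\mathfrak u_0:L_{a(t)}X=0\ \ \forall t\}. \tag{3}
$$

By analogy with [9], we call $r(A)=\dim V(A)$ the *defect*. We call $A$ **rigid** if $r(A)=0$. Exactness and rigidity are preserved when columns are added or rows are multiplied by phases.

In the *PSK model*, the $a_{it}$ are independent and uniform on the $M$-th roots of unity, with $M\ge3$ fixed. Up to a rotation, 4-QAM is $M=4$ and V27 is $M=8$. "With high probability" (w.h.p.) refers to $N\to\infty$.

## 3 EXACTNESS OF THE CRITERION

**Proposition 1** *For $T\ge N\ge2$, almost every block is rigid.*

*Proof:* Rigidity is a rank condition on a real analytic matrix, so one square example suffices. Take $a_{ii}=e^{\mathrm i\pi/3}$ and all other entries equal to 1.

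Let $X=u+\mathrm iv\in V(A)$, with $u$ real antisymmetric and $v$ real symmetric. Put $c_i=\sum_ju_{ij}$, so that $\sum_ic_i=0$. For $i\ne t$, condition (3) reads $u_{it}+\sqrt3\,v_{it}=2c_i$. Its antisymmetric part is $u_{it}=c_i-c_t$. Summing over $t$ gives $c_i=Nc_i$. Hence $c=0$ and $X=0$. ∎

**Theorem 1** *Let $N\ge3$. If $T\ge N+1$, almost every block is exact. If $T\le N$, almost no block is exact.*

*Proof:* First take $T=N$, and normalize the first column to ones. The blocks form a torus $\Omega$ of dimension $n=N(N-1)$. Let $\Gamma:\Omega\to\mathbb R^n$ list the entries of $A^HA$ above the diagonal. Then $\Gamma(A)=\Gamma(B)$ if and only if $B=SA$ for a unitary $S$.

Suppose that $A$ is invertible and rigid, and that $d\Gamma_A(Z)=0$. Then $Z^HA+A^HZ=0$, so $Z=XA$ with $X\in\mathfrak u$. By rigidity $X$ is diagonal, and the zero first column of $Z$ gives $X=0$. Thus $\Gamma$ is a local diffeomorphism almost everywhere, and preimages of null sets are null. By Sard's theorem, for almost every $A$ the value $\Gamma(A)$ is regular, and its fibre is finite.

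Consequently, almost every square block has finitely many global maxima, up to row phases. If one of them is not separating, it has a row $s$ with at least two nonzero entries. Then $|sa|^2-1$ is a nonzero trigonometric polynomial in the phases of $a$. Almost every additional column therefore removes all these maxima. This proves the first claim.

For the second claim, let $\Omega_0\subset\Omega$ consist of the blocks with two equal rows. It is a finite union of tori of codimension $N-1\ge2$. Hence $\Gamma(\Omega_0)$ is compact and null, and its complement $U$ is connected by transversality.

Row permutations act freely on $\Gamma^{-1}(U)$, and $\Gamma$ induces a proper smooth map from the quotient manifold to $U$. Its degree modulo 2 is zero, since its image is bounded and $U$ is not. So, for almost every $A$, the fibre contains an even number of permutation classes. It thus contains a block $B=SA$ outside the class of $A$, and this $S$ is not separating.

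The case $T<N$ follows, because every extension of an exact block is exact. ∎

## 4 BEHAVIOUR OF THE GRADIENT ALGORITHM

Let $\mathcal P$ be the orthogonal projection onto $\mathcal O_A$, and let $\mathcal C$ be the restriction of $\mathcal P\mathcal R$ to $\mathcal O_A$.

**Proposition 2** *If $A$ is rigid, then for every $\mu>0$ the iterates of (2), started close enough to the set of separating matrices, approach that set geometrically. If $A$ has rank $N$, the differential of $\Psi$ at $I$ tends, as $\mu\to\infty$, to an operator similar to $\mathcal C$.*

*Proof:* Since $\Psi(DPS)=DP\,\Psi(S)$, we work near $I$. There the argument of $\mathcal N$ equals $I+\mu AA^H/T$, which is positive definite. So $\Psi(I)=I$ and $\Psi$ is smooth nearby.

At a point $a$ of modulus one, the differential of $y\mapsto(2-|y|^2)y$ is $z\mapsto-a^2\bar z$. Differentiate the polar decomposition and pair the result with $X_1\in\mathfrak u$, which removes the Hermitian term. For $X'=d\Psi_I(X)$ this gives

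$$
\langle X_1,X'\rangle+\frac\mu T\langle X_1A,X'A\rangle=\langle X_1,X\rangle+\frac\mu T\langle X_1A,\mathcal R(XA)\rangle. \tag{4}
$$

Thus $d\Psi_I$ is self-adjoint for the inner product on the left. Since $\mathcal R$ is a reflection, its eigenvalues lie in $(-1,1]$, and the eigenspace of 1 is $\{X:XA\in\mathcal T_A\}$. For a rigid block, this is the space of diagonal $X$. The map induced by $\Psi$ modulo row phases therefore has a differential of spectral radius less than one. This proves the first claim. The second follows by letting $\mu\to\infty$ in (4). ∎

We now use the PSK model, with $T/N\to\gamma>1$. The space $\mathbb C^{N\times T}$ is a sum of real planes indexed by $x=(i,t)$. For an operator $W$ on it, let $W_{xy}$ be its $(2,2)$ blocks, $\eta(W)$ their largest operator norm, and $\operatorname{tr}W=\operatorname{Tr}W/(2NT)$.

Define $\mathcal MX=XA/\sqrt T$ on $\mathfrak u$, and $\mathcal W=\mathcal M\mathcal M^*$. Explicitly,

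$$
\mathcal WZ=(ZA^H-AZ^H)A/(2T). \tag{5}
$$

A *letter* is an operator $f(\mathcal W)-\mathrm E\operatorname{tr}f(\mathcal W)$, where $f$ is a real polynomial whose degree and coefficients are bounded in $N$. A *word* of length $m$ is a product $F_1\mathcal RF_2\cdots\mathcal RF_m$, where the $F_j$ are letters.

**Proposition 3** *For every word $W$, every $p\ge2$ and every $\kappa>0$, we have $\|\eta(W)\|_{L^p}=O(N^{-1/2+\kappa})$.*

*Proof:* We use induction on $m$. Put $K=2+\|A\|_{\rm op}/\sqrt T$. Each moment of $K$ is bounded in $N$, since the entries are independent, centred and bounded. Below, $C$ denotes constants depending only on the word. In particular $\|W\|_{\rm op}\le K^C$, so the squared norms of the blocks in any row or column of $W$ sum to at most $K^C$.

*Means.* The law of $A$ is invariant under row and column permutations. For $y\ne x$, the block $\mathrm EW_{xy}$ is therefore repeated at least $N-1$ times in its row, so it is $O(N^{-1/2})$.

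The law is also invariant under $A\mapsto e^{2\pi\mathrm i/M}A$ and $A\mapsto\bar A$. These changes conjugate $\mathcal W$ and $\mathcal R$ by the same maps of $Z$. Hence $\mathrm EW_{xx}$ commutes with both maps. As $M\ge3$, it is a real scalar, necessarily $\mathrm E\operatorname{tr}W$.

This scalar is zero for $m=1$. For $m\ge2$, write $F_mF_1=F'+c$, with $F'$ a letter and $c$ a bounded constant. By cyclicity, $\operatorname{tr}W$ is a sum of two terms. One is $\operatorname{tr}(W'\mathcal R)$, with $W'$ of length $m-1$, and is at most $\eta(W')$ in modulus. The other is $c\operatorname{tr}\mathcal R=0$ if $m=2$, and $c$ times the trace of a word of length $m-2$ otherwise. The induction hypothesis bounds both.

*Fluctuations.* Let $g$ be an entry of $W_{xy}$, and let $D_zg$ be its largest change when the symbol at $z=(j,s)$ is modified. The moment form of the Efron–Stein inequality [10] gives

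$$
\|g-\mathrm Eg\|_{L^p}\le C_p\Big\|\Big(\sum_z(D_zg)^2\Big)^{1/2}\Big\|_{L^p}. \tag{6}
$$

The increment of $\mathcal R$ is supported on the plane $z$ and has norm at most 2. The increment of $\mathcal M$ is $X\mapsto\beta Xe_je_s^\top/\sqrt T$, with $|\beta|\le2$. Expand the change of $g$ into products containing at least one increment, all other factors being evaluated at $A$. There are four kinds of terms. In each case, $X$ and $Z$ denote matrices of norm at most $K^C$ that do not depend on the index $z$.

1. All increments are those of $\mathcal R$. The term is at most $K^C\|W'_{xz}\|\,\|W''_{zy}\|$, where $W',W''$ are shorter words.
2. There is a single increment, of $\mathcal M$ or $\mathcal M^*$. The term is at most $2T^{-1/2}|(X^HZ)_{js}|$.
3. There is one increment of $\mathcal M$ or $\mathcal M^*$, and at least one of $\mathcal R$. The first or the last increment is then one of $\mathcal R$, so the term is at most $K^CT^{-1/2}|Z_{js}|$.
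4. There are at least two increments of $\mathcal M$ or $\mathcal M^*$. The last increment reads only one column of its argument, so the term is at most $K^CT^{-1}\|Xe_j\|$ or $K^CT^{-1}\|Ze_s\|$.

The sum of squares over $z$ is at most $K^C\eta(W')^2$ in case 1, and at most $K^C/T$ in the other cases. By (6), Hölder's inequality and induction, each entry satisfies the stated bound for all $p$ and $\kappa$. Taking the maximum over the $O(N^4)$ entries costs a factor $O(N^{4/p})$, and $p$ is arbitrary. ∎

**Theorem 2** *In the PSK model with $T/N\to\gamma>1$, the eigenvalue distribution of $\mathcal C$ converges weakly, in probability, to the Kesten–McKay law*

$$
\frac{\gamma\sqrt{\rho^2-x^2}}{\pi(1-x^2)}\,dx,\qquad |x|\le\rho=\frac{\sqrt{2\gamma-1}}{\gamma}. \tag{7}
$$

*Proof:* By the Bai–Yin theorem [11], the extreme eigenvalues of $AA^H/T$ tend to $(1\pm\gamma^{-1/2})^2$. So w.h.p. the nonzero spectrum of $\mathcal W$ lies in a fixed compact subinterval of $(0,\infty)$, and $\operatorname{tr}\mathcal P=\alpha:=N/(2T)$.

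Given $\delta>0$, some fixed polynomial $f$ then satisfies $\|f(\mathcal W)-\mathcal P\|_{\rm op}\le\delta$. The corresponding letter has normalized trace tending to zero, so it is w.h.p. within $3\delta$ of $\mathcal P-\alpha$. Since $\delta$ is arbitrary, Proposition 3 yields

$$
\operatorname{tr}\big[((\mathcal P-\alpha)\mathcal R)^m\big]\to0\quad\text{in probability, for all }m\ge1 .
$$

Together with $\mathcal P^2=\mathcal P$, $\mathcal R^2=I$ and $\operatorname{tr}\mathcal R=0$, these relations determine the limits of all mixed moments. They say that the projections $\mathcal P$ and $(I+\mathcal R)/2$ are asymptotically free.

For free projections of traces $\alpha<1/2$ and $1/2$, the compression of the second to the range of the first has density

$$
\frac{\sqrt{\alpha(1-\alpha)-(u-1/2)^2}}{2\pi\alpha\,u(1-u)},
$$

see [8][12]. The substitution $x=2u-1$, with $\alpha\to1/(2\gamma)$, gives (7). ∎

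When $2\gamma$ is an integer, (7) is the spectral measure of the simple random walk on the $2\gamma$-regular tree. Its gap closes at $\gamma=1$, where the tree becomes a line.

Theorem 2 allows $o(N^2)$ eigenvalues equal to 1. The next proposition removes them.

**Proposition 4** *Let $V\subset\mathfrak u_0$ be a fixed subspace of dimension $d\ge1$, and let $a$ be a column in the PSK model. Then $\mathrm E\operatorname{rank}(L_a|_V)\ge\sqrt d/100$.*

*Proof:* Let $X_1,\dots,X_d$ be an orthonormal basis of $V$, and put $\tau=\sum X_kX_k^H$, which has trace $d$. Let $Q$ be the spectral projection of $\tau$ for the eigenvalues at most $2\sqrt d$. Then $Q'=I-Q$ has rank at most $\sqrt d/2$.

The map $X\mapsto Q'XQ'$ is an orthogonal projection of $\mathfrak u$ of rank at most $d/4$. Also $\|X\|^2\le2\|QX\|^2+\|Q'XQ'\|^2$ on $\mathfrak u$. Hence $\sum_k\|QX_k\|^2\ge3d/8$.

Let $B$ and $B'$ be the real $(N,d)$ matrices with columns $L_aX_k$ and $\operatorname{Re}(\bar a\circ QX_ka)$. The $X_k$ have zero diagonal, and $\mathrm E\,\bar a_i^2a_ja_l=0$ for $j\ne i$. Therefore

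$$
\mathrm E\operatorname{Tr}(BB'^\top)=\tfrac12\sum_k\|QX_k\|^2\ge3d/16. \tag{8}
$$

Let $\Phi_{kl}$ and $\Phi'_{kl}$ be the Hermitian parts of $X_k^HX_l$ and $X_k^HQX_l$. Taking real parts decreases norms, so $B^\top B\preceq(a^H\Phi_{kl}a)_{k,l}$, and likewise for $B'$. Since $M\ge3$, it follows that

$$
\mathrm E\|BB'^\top\|^2\le\sum_{k,l}\Big[\operatorname{Tr}\Phi_{kl}\operatorname{Tr}\Phi'_{kl}+\operatorname{Tr}(\Phi_{kl}\Phi'_{kl})-\sum_j(\Phi_{kl})_{jj}(\Phi'_{kl})_{jj}\Big].
$$

The first sum is at most $d$. For each $j$, the subtracted sum is the inner product of two Gram matrices, so it is nonnegative. The middle sum equals

$$
\tfrac12\operatorname{Tr}(\tau Q\tau)+\tfrac12\operatorname{Re}\sum_{p,q,s,t}\Big(\sum_k(X_k)_{pq}(X_k)_{st}\Big)\Big(\sum_l(X_l)_{qs}(QX_l)_{tp}\Big).
$$

The first term is at most $d^{3/2}$. The traces $\operatorname{Tr}X_k^HX_l$ are real, so $\|\sum X_k\otimes X_k\|^2=d$. By Cauchy–Schwarz, the second term is then at most $d/2$. Thus $\mathrm E\|BB'^\top\|^2\le\frac52d^{3/2}$.

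Finally, $\operatorname{Tr}(BB'^\top)\le\sqrt{\operatorname{rank}B}\,\|BB'^\top\|$. Taking expectations, and using (8) and Cauchy–Schwarz, we get $\mathrm E\operatorname{rank}B\ge\frac9{640}\sqrt d$. ∎

**Theorem 3** *In the PSK model, fix any $M\ge3$ and $0<\varepsilon<1$.*

*(i) If $T\ge(1+\varepsilon)N$, then w.h.p. $A$ is rigid. Hence (2) converges locally to exact separation for every $\mu>0$.*

*(ii) If $T\le(1-\varepsilon)N$, then w.h.p. $\hat J$ has non-separating global maxima arbitrarily close to $I$.*

*Proof:* (i) Let $d_k$ be the defect of the first $N+k$ columns of an infinite PSK sequence. Fix $\delta>0$ and take $k=\lceil\delta N\rceil$. W.h.p., $d_k$ is at most the multiplicity of the eigenvalue 1 of $\mathcal C$. By Theorem 2, this is $o(N^2)$ in probability. Each column imposes $N$ equations, so $d_0\le d_k+kN$. As $\delta$ is arbitrary,

$$
d_0/N^2\to0\quad\text{in probability.} \tag{9}
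$$

Since $d_0\le N^2$, we also have $\mathrm E\sqrt{d_0}=o(N)$.

On the event $d_k>0$, Proposition 4 shows that the conditional mean of $\sqrt{d_k}-\sqrt{d_{k+1}}$ is at least $1/200$. The sequence $d_k$ is nonincreasing, so summation gives

$$
k\Pr(d_k>0)\le200\,\mathrm E\sqrt{d_0}.
$$

Taking $k=\lceil\varepsilon N\rceil$ proves rigidity, and Proposition 2 gives the convergence.

(ii) Deleting columns preserves global maxima, so we take $T=\lfloor(1-\varepsilon)N\rfloor$. By (i), the transposed block $A^\top$ is rigid w.h.p.

Consider the map sending a block to the off-diagonal part of its Gram matrix $A^HA$. Suppose that a Hermitian matrix $\Phi$ with zero diagonal is orthogonal to the range of its differential at $A$. Then $A\Phi\perp\mathcal T_A$, which means that $\bar A\circ A\Phi$ is real. Equivalently $\mathrm i\Phi^\top\in V(A^\top)$, so $\Phi=0$.

The map is thus a submersion at $A$. Near $A$, its fibre has dimension $NT-T(T-1)>N$. The blocks $DPA$ form finitely many tori of dimension $N$. Hence there are unimodular blocks $S_nA\to A$, with $S_n$ unitary, that are not of this form. Along a subsequence $S_n\to S$, with $SA=A$. The matrices $S_nS^{-1}$ are the required maxima. ∎

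## 5 GLOBAL MAXIMA FOR LARGE ALPHABETS

In this section, varieties and their dimensions are complex. For a unitary $S$, define

$$
\mathcal Y(S)=\{a\in(\mathbb C\setminus\{0\})^N:(Sa)\circ(\bar Sa^{-1})=\mathbf 1\},
$$

where the inverse is entrywise. This variety contains every unimodular $a$ for which $Sa$ is unimodular.

For a nonzero subspace $\mathcal E\subset\mathbb C^n$, let $\mathcal E^2$ be the span of the entrywise products of two of its elements. We use Kneser's theorem for codes [13, Theorem 3.3]: the algebra $\{w:w\circ\mathcal E^2\subset\mathcal E^2\}$ has dimension at least $2\dim\mathcal E-\dim\mathcal E^2$. This algebra is spanned by the indicators of the classes of a partition of the coordinates [13, Lemma 2.7].

**Proposition 5** *If $\dim\mathcal Y(S)=N-s$, there is a separating matrix $S_0$ with $\operatorname{rank}(S-S_0)\le21s$.*

*Proof:* Work near a smooth point of a component of dimension $N-s$. Put $b=Sa$ and $\xi=(\log a,\log b)\in\mathbb C^{2N}$, and let $\mathcal E$ be the tangent space in these coordinates. Since $\mathcal Y(S)$ is invariant under scaling, $\mathbf 1\in\mathcal E$. Let $\sigma_x=1$ on the first $N$ coordinates and $\sigma_x=-1$ on the others.

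As $S^\top\bar S=I$, any two points of $\mathcal Y(S)$ satisfy $\sum a'_j/a_j=\sum b'_i/b_i$. Along a curve, this reads

$$
\sum_x\sigma_xe^{\xi_x(u')-\xi_x(u)}=0 .
$$

Applying $(\partial_{u'}-\partial_u)\partial_u\partial_{u'}$ at $u=u'$ gives $\sum\sigma_x\dot\xi_x^3=0$. By polarization, $\mathcal E^2$ is orthogonal to $\mathcal E$ for the bilinear form with signs $\sigma$. Hence $\dim\mathcal E^2\le N+s$, and Kneser's theorem provides a partition into at least $N-3s$ classes.

Since $\mathbf 1\in\mathcal E^2$, the indicator of each class lies in $\mathcal E^2$, so it is orthogonal to $\mathcal E$. Orthogonality to $\mathbf 1$ shows that each class has as many indices of $a$ as of $b$. At least $N-6s$ classes are therefore pairs $\{j,i\}$.

For each pair, all tangent vectors satisfy $(S\dot a)_i=(b_i/a_j)\dot a_j$, and the vectors $\dot a$ fill a subspace of codimension $s$. Completing the pairs to a permutation $P$, we obtain a diagonal $D$ with $\operatorname{rank}(S-DP)\le7s$. Then $DD^H-I$ has rank at most $14s$. Changing at most $14s$ entries makes $D$ unitary. ∎

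**Theorem 4** *There is an absolute constant $C$ with the following property. Fix $0<\varepsilon<1$ and $M\ge\exp(C/\varepsilon^2)$. In the PSK model with $T\ge(1+\varepsilon)N$, the block is exact w.h.p.*

*Proof:* Take $T=\lceil(1+\varepsilon)N\rceil\le2N$ and $\delta=\varepsilon/2000$. We first bound the failure probabilities of four properties. Each bound tends to zero when $C$ is large.

**(a)** *For every row vector $u\ne0$, the vector $uA$ has more than $\varepsilon N/2$ nonzero entries.*

Otherwise, a set of at least $N+\varepsilon N/2$ columns has rank less than $N$. At least $\varepsilon N/2$ of them lie in the proper subspace spanned by their predecessors in the set. Each such event has conditional probability at most $1/M$. The failure probability is at most $4^TM^{-\varepsilon N/2}$.

**(b)** *If $u$ has $k$ nonzero entries, with $2\le k\le N/4$, then $uA$ is not unimodular.*

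Fix the support, and consider on $\mathbb C^{2k}$ the quadrics $q_t(u,v)=(ua(t))(v\bar a(t))-1$. A counterexample gives a common zero $(u,\bar u)$. Start from $\mathbb C^{2k}$ and scan $t=1,\dots,T$. Whenever $q_t$ does not vanish on the current variety, intersect with $\{q_t=0\}$ and keep an irreducible component containing that zero.

At most $2k$ columns are used. Given them, Bézout's inequality leaves at most $4^k$ possible final varieties. In each one that has a point with no zero coordinate, fix such a point. For one of these points, all unused columns must satisfy $q_t=0$.

Write $q_t=(u_1a_1+\beta)(v_1/a_1+\beta')-1$, with 1 in the support. We have $\Pr(\beta=0)\le1/M$, and for $\beta\ne0$ there are at most two roots $a_1$. So each unused column satisfies the equation with probability at most $3/M$. The failure probability is at most $2^N2^T2^{N/2}(3/M)^{N/2}$.

**(c)** *If $\operatorname{rank}Z\le21\delta N$ and $A+Z$ is unimodular, then $Z$ has at most $\varepsilon N^2/8$ nonzero entries.*

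A rank factorization describes $Z$ by $n\le126\delta N^2$ real variables. Consider the $MNT$ quartics $|\omega+Z_{it}|^2-1$, with $\omega^M=1$. By [14], $m$ polynomials of degree at most $d$ in $n$ variables have at most $\binom{md+n}{n}$ zero patterns. Here this is at most $(9MN^2)^n/n!\le M^ne^{9N^2}$.

A pattern determines the support of $Z$, and allows at most two values of $a_{it}$ at each point of that support. The failure probability is at most $M^ne^{9N^2}(2/M)^{\varepsilon N^2/8}$, where $n\le0.063\,\varepsilon N^2$.

**(d)** Let $\mathcal I$ be the variety in the variables $(A,\tilde A,S,\tilde S)$ defined by

$$
A\circ\tilde A=\mathbf 1,\qquad S^\top\tilde S=I,\qquad(SA)\circ(\tilde S\tilde A)=\mathbf 1. \tag{10}
$$

*The block $A$ is not in the projection of any component of $\mathcal I$ of dimension at most $NT-\delta\varepsilon N^2/2$.*

By Bézout's inequality [15], the degrees of all components sum to at most $2^{7N^2}$. Taking the closure of a projection increases neither degree nor dimension. An irreducible variety of degree $e$ and dimension $d$ contains at most $eM^d$ points of a grid of side $M$. This follows by slicing along a nonconstant coordinate and using induction. The failure probability is at most $2^{7N^2}M^{-\delta\varepsilon N^2/2}$.

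Now let $A'$ consist of the first $N$ columns. By (9), we may assume (a)–(d) together with $N+r(A')\le\delta\varepsilon N^2/2$. Let $S$ be a global maximum. Then $(A,\bar A,S,\bar S)\in\mathcal I$, and by (d) the local dimension there exceeds $NT-\delta\varepsilon N^2/2$.

Forgetting the last $T-N$ columns maps $\mathcal I$ to the analogous variety $\mathcal I'$. The fibre through our point is $\mathcal Y(S)^{T-N}$. At the image point, the solution space of the linearized equations of $\mathcal I'$ is the complexification of

$$
\{(X,Z)\in\mathfrak u\times\mathcal T_{A'}:S(XA'+Z)\in\mathcal T_{SA'}\}.
$$

The map $(X,Z)\mapsto XA'+Z$ has a kernel of real dimension $N+r(A')$, and $\mathcal T_{SA'}$ has real dimension $N^2$. So the local dimension of $\mathcal I'$ is at most $N^2+\delta\varepsilon N^2/2$. The fibre dimension inequality gives

$$
(T-N)\dim\mathcal Y(S)\ge N(T-N)-\delta\varepsilon N^2 .
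$$

Hence $\dim\mathcal Y(S)\ge(1-\delta)N$.

By Proposition 5, after multiplying $S$ on the left by a separating matrix, we have $\operatorname{rank}(S-I)\le21\delta N$. Apply (c) to $Z=(S-I)A$, and then (a) to the rows of $S-I$. It follows that at most $N/4$ rows of $S$ differ from those of $I$. By unitarity, these rows are supported on their own set of indices. By (b), each has a single nonzero entry. Thus $S$ is separating. ∎

## 6 EXAMPLES

*Two sources.* For a unit row $(s_1,s_2)$ we have $|y(t)|^2-1=2\operatorname{Re}(s_1\bar s_2a_{1t}\bar a_{2t})$, and (3) has the same form. So a block is both exact and rigid unless $(a_{1t}\bar a_{2t})^2$ is constant in $t$. For the 100 samples used in [1], this exception has probability $2^{-99}$ with 4-QAM and $4^{-99}$ with V27. Outside it, the maximizers have no sampling error, which agrees with the reported level of $-160$ dB.

*Another member of the family.* In the PSK model, $\mathrm Ey_i^k=0$ for $0<k<M$. The $(M,0)$ cumulant is therefore $\mathrm Ey_i^M$, and the corresponding contrast of [1] has the sample version $\hat I(S)=\frac1T\sum_i|\sum_ty_{it}^M|$. For $S=e^{uX}$ with $X\in\mathfrak u$, a binomial expansion gives

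$$
\hat I(S)\ge\frac1T\operatorname{Re}\sum_{i,t}y_{it}^M=\hat I(I)-\frac{Mu^2}{2T}\Big[\|XA\|^2+(M-1)\langle XA,\mathcal R(XA)\rangle\Big]+O(u^3).
$$

By Theorem 2, the bracket takes negative values w.h.p. whenever $\rho>1/(M-1)$. Hence, w.h.p., no separating matrix is even a local maximum of $\hat I$ when

$$
1<\gamma<(M-1)\big(M-1+\sqrt{M(M-2)}\big).
$$

For 4-QAM the upper limit is $9+6\sqrt2\approx17.5$. The $(2,2)$ criterion is locally exact for every $\gamma>1$.

*What is not proved.* For small alphabets such as 4-QAM, Theorem 3 gives the sharp local threshold, but it does not exclude distant global maxima just above $N$ samples. The constant in Theorem 4 is very large. Theorem 2 describes the distribution of the convergence rates, and does not identify the slowest one. We give no lower bound on the size of the basin of attraction.
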